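\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\unf}[1]{^{\langle #1\rangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rtt}{\mathrm{rank}_{\mathrm{TT}}}

\title{Near-Best Tensor Train Approximation Needs Nearly $r/\epsilon$ Products with the TT Unfoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
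\maketitle

\begin{abstract}
Randomized block Krylov methods for tensor train (TT) approximation access a tensor by multiplying its TT unfolding matrices with vectors. For a matrix, Krylov iteration lowers the number of products needed for a rank-$r$ approximation within a factor $1+\epsilon$ of the best Frobenius error from $O(r/\epsilon)$ to $\tilde O(r/\epsilon^{1/3})$. In this paper, we prove that this acceleration is impossible for tensors of order three or more. In the worst case, every adaptive randomized algorithm with output TT ranks at most $r$ needs $\Omega\big(r/(\epsilon\log^{16}(r/\epsilon))\big)$ products with the TT unfoldings, even with unlimited computation. With unlimited computation, a plain Gaussian sketch needs at most $9r/\epsilon$. The lower bound remains $(r/\epsilon)^{1-o(1)}$ if the output ranks may grow by a fixed factor. We also give a rank-one tensor in white noise, of size $n\times n^{o(1)}\times n$, whose recovery by a low-rank train takes $n^{1-o(1)}$ such products, although $n$ products reveal every entry.
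\end{abstract}

\noindent\textbf{Keywords:} Tensor train decomposition, randomized block Krylov iteration, matrix--vector complexity, lower bound

\noindent\textbf{MSC Classification:} 68W20, 68Q17, 15A69

\section{Introduction}\label{sec:intro}

Large data sets with many indices are often stored as low-rank tensors. The tensor train (TT) format \cite{Ose} is a common choice, because it can be computed by matrix methods. For a tensor of order $N$, the TT-SVD algorithm truncates $N-1$ unfolding matrices in turn, and its error is at most $\sqrt{N-1}$ times the best possible.

Randomized algorithms replace each truncation by a few matrix--vector products. Huber et al.\ \cite{HSW} used the Gaussian range finder of \cite{HMT}. Yu et al.\ \cite{Yu} proposed TT-rBKI, which uses the block Krylov iteration of Musco and Musco \cite{MM}, as Qiu et al.\ \cite{Qiu} had done for the Tucker format. They state an error factor $\sqrt{N-1}\,\eta$, where $\eta\to1$ as the Krylov depth grows, and they report clear gains on noisy data. Further randomized TT methods are analyzed in \cite{CWY,YPJC,CDF}. Error factors $1+\epsilon$ with enlarged ranks are obtained in \cite{MWZ,CC}.

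For matrices, the value of Krylov iteration is well understood. A non-adaptive sketch reaches the factor $1+\epsilon$ in the Frobenius norm with $O(r/\epsilon)$ vectors \cite{CW,HMT}. Block Krylov iteration needs $\tilde O(r/\epsilon^{1/2})$ products \cite{MM}, where the tilde hides logarithmic factors. Bakshi et al.\ \cite{BCW} lowered this to $\tilde O(r/\epsilon^{1/3})$ and proved a lower bound $\Omega(\epsilon^{-1/3})$. See \cite{BN} for refinements and \cite{Zhang} for lower bounds that grow with $r$. A matrix is a tensor with a trivial middle mode, so these lower bounds also hold for TT approximation. They are the best that we know of for adaptive products with the TT unfoldings, and no matrix example can give more than $\tilde O(r/\epsilon^{1/3})$. For tensor PCA, query lower bounds are given in \cite{TPCA} for a weaker oracle, which contracts the tensor with two vectors.

This raises the question of how far TT-rBKI can be improved. One could extract the cores from the Krylov spaces more carefully, or return to the data after later cores are known. Can any such method approach the best TT approximation at a Krylov rate?

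In this paper, we show that it cannot. Our results are as follows.
\begin{itemize}
\item For every order $N\ge3$, the worst-case number of products needed for the factor $1+\epsilon$ at TT ranks $r$ is $r/\epsilon$, up to a factor polylogarithmic in $r/\epsilon$. It is still $(r/\epsilon)^{1-o(1)}$ if the output ranks may be a fixed multiple of $r$ (Theorem~\ref{thm:main}). The exponent of $1/\epsilon$ thus jumps from $1/3$ at order two to $1$ at order three.
\item For a rank-one $n\times n^{o(1)}\times n$ tensor in white noise, $n^{1-o(1)}$ products are needed to recover the signal by a low-rank train, or to reach a given constant error factor in the tensor spectral norm (Theorem~\ref{thm:noise}). For matrices, $O(\log n)$ products suffice for both tasks.
\end{itemize}
We count only products with the TT unfoldings, and all other computation is free. Theorem~\ref{thm:main} concerns error factors close to one, so it does not conflict with the use of Krylov iteration to imitate TT-SVD.

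Our example hides a spike in an unknown linear combination of a few random matrices. From Simchowitz et al.\ \cite{SAR} we take the nearly critical spiked Wigner matrix, the reduction to orthonormal queries, and the idea of truncating likelihood ratios. That unfoldings can miss a tensor spike goes back to \cite{MR}. The analysis in \cite{SAR} lets the overlap with the spike grow geometrically, so for a spike of fixed strength it ends after $O(\log n)$ queries. The new step here is to show that the overlap stays small for almost $n$ queries when the combination is unknown.

Section~\ref{sec:pre} fixes the model and recalls known tools. Section~\ref{sec:main} states and proves the main bound. Section~\ref{sec:noise} treats noisy data, and Section~\ref{sec:con} concludes.

\begin{table}[htbp]
\centering
\caption{Main notations.}\label{tab:not}
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\
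\hline
$\cA\unf{\nu}$ & $\nu$-th TT unfolding of the tensor $\cA$\\
$A_j$ & slice $\cA(:,j,:)$ of a third-order tensor\\
$\times_1$ & mode-1 product of a tensor and a matrix\\
$\|\cdot\|$ & Euclidean norm of a vector, spectral norm of a matrix\\
$\|\cdot\|_F$ & Frobenius norm\\
$\preceq$ & positive semidefinite order\\
$c,\ C$ & positive absolute constants, which may change between uses\\
\hline
\end{tabular}
\end{table}

\section{Preliminary}\label{sec:pre}

\subsection{Notations and the access model}

Table~\ref{tab:not} lists our symbols. Logarithms are natural.

\begin{definition}[TT unfoldings and ranks]
For $\cA\in\R^{I_1\times\cdots\times I_N}$ and $1\le\nu<N$, the unfolding $\cA\unf{\nu}$ is $\cA$ reshaped to size $(I_1\cdots I_\nu)\times(I_{\nu+1}\cdots I_N)$. We write $\rtt(\cA)\le r$ if all these matrices have rank at most $r$, and
\[
e_r(\cA)=\min_{\rtt(\cB)\le r}\|\cA-\cB\|_F .
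\]
\end{definition}

\begin{definition}[Product complexity]
A \emph{product} returns $\cA\unf{\nu}x$ or $(\cA\unf{\nu})^\top x$ exactly. The algorithm chooses $\nu$, the side and the vector $x$ as measurable functions of the earlier answers and a random seed. For $R\ge r$, let $m_N(r,R,\epsilon)$ be the least $m$ for which some algorithm with at most $m$ products has the following property. For every tensor $\cA$ of order $N$, with probability at least $2/3$ it returns $\hA$ with
\begin{equation}\label{eq:goal}
\rtt(\hA)\le R,\qquad \|\cA-\hA\|_F^2\le(1+\epsilon)\,e_r(\cA)^2 .
\end{equation}
\end{definition}

\subsection{TT-rBKI and the Gaussian sketch}

Let $A=\cA\unf1$. With depth $q$ and oversampling $p$, TT-rBKI \cite[Algorithm 3]{Yu} draws a Gaussian matrix $\Omega$ with $r+p$ columns and forms $[A^\top A\Omega,\dots,(A^\top A)^q\Omega]$. It multiplies a basis of this space by $A$, extracts an orthonormal matrix $Q$ with $r$ columns, and computes $Q^\top A$. All later steps use only $Q^\top A$. Hence it makes at most $3q(r+p)+r$ products, however $Q$ is extracted. The model also covers subspace iteration, and one-site alternating least squares at $O(r)$ products per sweep.

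Algorithm~\ref{alg:sketch} serves as the benchmark. Its analysis is the standard sketched regression argument \cite{CW,HMT}, which we include for completeness. We make no claim about the running time of its third step.

\begin{algorithm}
\caption{Gaussian sketch followed by exact optimization}\label{alg:sketch}
\begin{algorithmic}[1]
\Require Tensor $\cA$ with $A=\cA\unf1$, target rank $r$, oversampling $p\ge2$.
\State Draw a standard Gaussian $\Omega$ with $r+p$ columns and find an orthonormal basis $Q$ of the range of $A\Omega$.
\State Compute $\cA\times_1Q^\top$.
\State Find a best approximation $\mathcal C$ of $\cA\times_1Q^\top$ with $\rtt(\mathcal C)\le r$.
\State \textbf{return} $\hA=\mathcal C\times_1Q$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
For $0<\epsilon\le1/2$ we have $m_N(r,r,\epsilon)\le9r/\epsilon$.
\end{proposition}

\begin{proof}
Assume $\cA\neq0$. Let $\cB$ attain $e_r(\cA)$, and let the $r'\le r$ columns of $V$ be an orthonormal basis of the row space of $\cB\unf1$. Put $X=A\Omega(V^\top\Omega)^\dagger V^\top$ and $E=A(I-VV^\top)$. Then $\|E\|_F\le e_r(\cA)$, and almost surely
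\[
A-X=E-E\Omega(V^\top\Omega)^\dagger V^\top .
\]
The two terms are orthogonal, $E\Omega$ is independent of $V^\top\Omega$, and $\E\|(V^\top\Omega)^\dagger\|_F^2=r'/(r+p-r'-1)$. Hence $\E\|A-X\|_F^2\le(1+\frac r{p-1})e_r(\cA)^2$.

The matrix $X$ is the first unfolding of $\cB\times_1F$ for some matrix $F$, and this tensor has TT ranks at most $r$. Also $X=QQ^\top X$. By Pythagoras and the choice of $\mathcal C$, we get $\|\cA-\hA\|_F\le\|A-X\|_F$. Take $p=\lceil3r/\epsilon\rceil+1$ and apply Markov's inequality to $\|\cA-\hA\|_F^2-e_r(\cA)^2\ge0$. The number of products is at most $2(r+p)\le9r/\epsilon$.
\end{proof}

\subsection{Probabilistic tools}

A GOE matrix of size $n$ is symmetric, with independent centered Gaussian entries on and above the diagonal. Their variance is $2/n$ on the diagonal and $1/n$ above it. We use four known facts.

\begin{itemize}
\item[(F1)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$ \cite{Ver}.
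\item[(F2)] A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. If $a\ge b$, all its singular values are within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. A GOE matrix has $\lambda_{\max}\le2+x$ with probability at least $1-e^{-nx^2/4}$ \cite{DS}.
\item[(F3)] An orthogonal similarity fixing the first coordinate vector brings a GOE matrix to tridiagonal form. The diagonal has mean zero, and the $i$-th off-diagonal entry is distributed as $\chi_{n-i}/\sqrt n$ \cite{DE}.
\item[(F4)] Let $y$ have density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succeq\sigma^{-2}I$. Then $\E e^{\ip{y-\E y}{f}}\le e^{\sigma^2\|f\|^2/2}$ for all $f$. This is the Brascamp--Lieb variance inequality \cite{BL}, applied to the exponential tilts of the density and integrated twice.
\end{itemize}

\section{Lower Bound for TT Approximation}\label{sec:main}

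\begin{theorem}[Product complexity of TT approximation]\label{thm:main}
Let $N\ge3$, $r\ge1$ and $0<\epsilon\le1/2$.
\begin{itemize}
\item[(i)] With an absolute constant $c>0$,
\[
\frac{c\,r}{\epsilon\,\log^{16}(r/\epsilon)}\ \le\ m_N(r,r,\epsilon)\ \le\ \frac{9r}{\epsilon}.
\]
\item[(ii)] For each $\beta\ge1$ there is a constant $C_\beta$, depending only on $\beta$, such that
\[
m_N(r,\beta r,\epsilon)\ \ge\ \frac r\epsilon\,\exp\Big(-C_\beta\sqrt{\log(r/\epsilon)}\Big).
\]
\end{itemize}
\end{theorem}

It suffices to prove the lower bounds for $N=3$. Indeed, an $n\times t\times n$ tensor has the same set of TT unfoldings when viewed as an $n\times t\times1\times\cdots\times1\times n$ tensor. Our example is
\begin{equation}\label{eq:example}
\cA=\cG+\cS\in\R^{n\times t\times n},\qquad \cS=\lambda\sum_{l=1}^r u_l\otimes v_l\otimes u_l .
\end{equation}
The slices $G_1,\dots,G_t$ of $\cG$ are GOE matrices, and $u_l\in\R^n$, $v_l\in\R^t$ are uniform unit vectors. All of these are independent. We write $v(j)$ for the $j$-th entry of a vector $v$.

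For $\lambda>1$, the spike $u_l$ creates an outlying eigenvalue of $\sum_jv_l(j)A_j$. If $v_l$ were known, Krylov iteration on this matrix would find it quickly. We show that an algorithm can build deep Krylov spaces for only a tiny fraction of the combinations $\sum_jv(j)A_j$, and that without one it cannot locate the spike.

Throughout, $\lambda\ge1$ and $K$ are real numbers, and $n,t,d,k$ are positive integers. We use the conditions
\begin{equation}\label{eq:par}
t\ge4\lambda^4d\,n^{6/d},\qquad K\ge\max\{K_0,\,t,\,d\lambda^d\},\qquad k\le n/K^{12},
\end{equation}
where $K_0$ is a sufficiently large absolute constant. We put $\delta=K^{-5}$. Note that \eqref{eq:par} implies $K\le n^{1/12}$.

\subsection{Probes and their responses}

Let $M_1,\dots,M_t$ be the slices of a tensor, and suppose they are symmetric. A \emph{probe} $x\in\R^n$ returns all of $M_1x,\dots,M_tx$. Every product has the form $(M_jx)_{j\le t}$ or $\sum_jM_jx^{(j)}$, so it can be simulated by $t$ probes.

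By conditioning on the seed, we may assume that the algorithm is deterministic. By Gram--Schmidt and padding, we may assume that its probes $x_1,\dots,x_k$ are orthonormal. Let $P_i$ be the orthogonal projector onto the span of $x_1,\dots,x_i$, and let $P_i^\perp=I-P_i$. By symmetry, $P_{i-1}M_jx_i$ is known before the $i$-th probe. The new information is therefore
\[
h_{ij}=x_i^\top M_jx_i,\qquad z_{ij}=P_i^\perp M_jx_i\qquad(j\le t).
\]
Let $\mathcal F_i$ be the $\sigma$-field generated by the first $i$ responses. Define
\[
T_{ij}=\sum_{i'\le i}z_{i'j}x_{i'}^\top,\qquad D_{ij}=\sum_{i'\le i}h_{i'j}x_{i'}x_{i'}^\top .
\]
Summing the differences $P_{i'-1}^\perp M_jP_{i'-1}^\perp-P_{i'}^\perp M_jP_{i'}^\perp$ gives
\begin{equation}\label{eq:dec}
M_j=T_{kj}+T_{kj}^\top+D_{kj}+P_k^\perp M_jP_k^\perp .
\end{equation}
When a unit vector $v\in\R^t$ is given, dropping the index $j$ means combining with the weights $v(j)$. Thus $z_i=\sum_jv(j)z_{ij}$, and $h_i$, $T_i$, $D_i$ are defined in the same way.

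The first lemma is the usual conditioning argument; compare \cite{SAR}.

\begin{lemma}\label{lem:fresh}
Let $M_j=G_j+S_j$, with independent GOE matrices $G_j$ and fixed symmetric $S_j$. Given $\mathcal F_{i-1}$, the $2t$ variables $h_{ij},z_{ij}$ are independent, and
\[
h_{ij}\sim\mathrm N(x_i^\top S_jx_i,\,2/n),\qquad z_{ij}\sim\mathrm N(P_i^\perp S_jx_i,\,P_i^\perp/n).
\]
\end{lemma}

\begin{proof}
Suppose that, given $\mathcal F_{i-1}$, the compressions of the $G_j$ to the range of $P_{i-1}^\perp$ are independent symmetric Gaussian matrices with the original entry variances. This holds for $i=1$. Their law is orthogonally invariant and $x_i$ is $\mathcal F_{i-1}$-measurable, so we may take $x_i$ as the first basis vector. The response reveals exactly the first columns, which have the stated laws. The remaining blocks are independent of these columns, which continues the induction.
\end{proof}

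\begin{lemma}\label{lem:iso}
Assume \eqref{eq:par} and $M_j=G_j$. With probability at least $1-1/n$, the following hold for all $i\le k$ and all unit vectors $v$:
\begin{gather}
\sum_jT_{ij}T_{ij}^\top\preceq(1+\delta)I,\qquad\sum_jD_{ij}^2\preceq\delta^2I,\label{eq:row}\\
\|T_i^\top T_i-P_i\|\le\delta,\qquad\|D_i\|\le\delta.\label{eq:iso}
\end{gather}
\end{lemma}

\begin{proof}
Let $Z$ be the $n\times kt$ matrix with columns $z_{ij}$, and let $X=[x_1,\dots,x_k]$. Add to $z_{ij}$ the vector $\sum_{i'\le i}\xi_{i'ij}x_{i'}$, where the $\xi_{i'ij}$ are new independent $\mathrm N(0,1/n)$ variables. By Lemma~\ref{lem:fresh}, the resulting matrix $Z+X\Xi$ has independent $\mathrm N(0,1/n)$ entries. Here $\Xi$ is a $k\times kt$ Gaussian matrix with a fixed set of entries replaced by zero. Jensen's inequality and (F2) give $\E\|\Xi\|\le2\sqrt{kt/n}$.

We have $\sqrt{kt/n}\le K^{-11/2}\le\delta/20$. Apply (F2) to $Z+X\Xi$, and (F1) to $\|\Xi\|$ and to the norms of the $k$ vectors $(h_{ij})_{j\le t}$, each time with deviation $\delta/10$. The total failure probability is at most
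\[
(k+3)e^{-n\delta^2/400}\le(n+3)e^{-n^{1/6}/400}\le1/n .
\]
Otherwise all singular values of $Z$ are within $0.35\,\delta$ of $1$, so $\|Z^\top Z-I\|\le\delta$. Moreover $\sum_jh_{ij}^2\le\delta^2$ for every $i$, which gives both bounds on the matrices $D$.

The first bound in \eqref{eq:row} follows from $\sum_jT_{ij}T_{ij}^\top\preceq ZZ^\top$. The Gram matrix of $z_1,\dots,z_i$ is a compression of $Z^\top Z$, which gives the first bound in \eqref{eq:iso}.
\end{proof}

The matrix $T_i$ sends each probe to the new part of its response in direction $v$. So $T_i^d$ is large only if the algorithm has, in effect, made $d$ consecutive Krylov steps in that direction. The next lemma shows that such directions are rare.

\begin{lemma}\label{lem:rare}
Let $B_1,\dots,B_t\in\R^{n\times n}$ satisfy $\sum_jB_jB_j^\top\preceq2I$, and let $v$ be a uniform unit vector in $\R^t$. Then
\[
\E\Big\|\Big(\sum_jv(j)B_j\Big)^d\Big\|_F^2\le n\,(4d/t)^{d/2}.
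\]
\end{lemma}

\begin{proof}
For a word $\omega\in\{1,\dots,t\}^d$, put $B_\omega=B_{\omega_1}\cdots B_{\omega_d}$. Let $\Gamma$ be the Gram matrix of the $B_\omega$ in the Frobenius inner product. Induction gives $\sum_\omega B_\omega B_\omega^\top\preceq2^dI$, so $\operatorname{tr}\Gamma\le2^dn$.

The expectation in the lemma equals $\operatorname{tr}(\Gamma H)$, where $H=\E[v^{\otimes d}(v^{\otimes d})^\top]$. It is therefore at most $\|H\|_F\operatorname{tr}\Gamma$. With an independent copy $v'$ of $v$,
\[
\|H\|_F^2=\E\ip v{v'}^{2d}=\frac{1\cdot3\cdots(2d-1)}{t(t+2)\cdots(t+2d-2)}\le(d/t)^d,
\]
where the numerator is bounded by the arithmetic--geometric mean inequality.
\end{proof}

\subsection{One spike stays hidden}

\begin{proposition}\label{prop:hidden}
Assume \eqref{eq:par}. Let $M_j=G_j+\lambda v(j)uu^\top$, where $u$ and $v$ are uniform unit vectors, independent of each other and of the $G_j$. Then any $k$ adaptive probes satisfy
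\[
\E\|P_ku\|^2\le2K^{-5}.
\]
\end{proposition}

\begin{proof}
Let $\Prob_0$ and $\E_0$ refer to the same algorithm run on $M_j=G_j$. Put
\[
\kappa=3K/\lambda\ge3,\qquad\sigma^2=2\kappa^2/n=18K^2/(\lambda^2n).
\]
Fix $v$. By Lemma~\ref{lem:fresh}, the likelihood ratio of the $i$-th response for a given $u$, relative to $\Prob_0$, is
\[
\ell_i(u)=\exp\Big(n\lambda a\ip u{z_i}+\tfrac{n\lambda}2a^2h_i-\tfrac{n\lambda^2}2a^2\|P_i^\perp u\|^2-\tfrac{n\lambda^2}4a^4\Big),\qquad a=\ip u{x_i}.
\]
We have $2a^2\|P_i^\perp u\|^2+a^4=\|P_{i-1}^\perp u\|^4-\|P_i^\perp u\|^4$. Hence $L_i=\ell_1\cdots\ell_i$ equals
\begin{equation}\label{eq:lik}
L_i(u)=\exp\Big(n\lambda\,u^\top T_iu+\tfrac{n\lambda}2u^\top D_iu-\tfrac{n\lambda^2}4\big(2\|P_iu\|^2-\|P_iu\|^4\big)\Big).
\end{equation}
Let $\phi_i(u)$ be the indicator of $\|P_iu\|^2\le\delta$. Put $\Lambda_i=\int\phi_iL_i\,du>0$, where $du$ is the uniform probability measure on the sphere. Then $\Lambda_0=1$. Since $\phi_i\le\phi_{i-1}$, the sequence $\Lambda_i$ is a supermartingale under $\Prob_0$. By Fubini's theorem,
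\begin{equation}\label{eq:change}
\Prob\big(\|P_ku\|^2\le\delta\mid v\big)=\E_0\Lambda_k .
\end{equation}
We show that this is close to one on average over $v$.

Call time $i$ \emph{regular} if \eqref{eq:iso} holds for this $i$ and $v$, and
\begin{equation}\label{eq:res}
\|(I-\lambda T_i)w\|\ge\|w\|/\kappa\quad\text{for all }w\in\R^n .
\end{equation}
Let $\tau$ be the first time in $\{0,\dots,k-1\}$ that is not regular, and let $\tau=k$ if there is none. This is a stopping time.

\medskip\noindent\emph{Step 1: irregular times are unlikely.}
Under $\Prob_0$ the responses do not depend on $v$. Fix responses for which the conclusions of Lemma~\ref{lem:iso} hold. By Lemma~\ref{lem:rare}, Markov's inequality and \eqref{eq:par}, for each $i$,
\[
\Prob_v\big(\|(\lambda T_i)^d\|>1/2\big)\le4n(4\lambda^4d/t)^{d/2}\le4/n^2 .
\]
If $\|(\lambda T_i)^d\|\le1/2$, then $(I-\lambda T_i)^{-1}=(I-(\lambda T_i)^d)^{-1}\sum_{s=0}^{d-1}(\lambda T_i)^s$. Its norm is at most $2d\lambda^{d-1}(1+\delta)^{d/2}\le\kappa$, because $d\lambda^d\le K$ and $d\delta\le K^{-4}$. So \eqref{eq:res} holds. A union bound over $i$ gives
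\begin{equation}\label{eq:tau}
\E_v\,\Prob_0(\tau<k)\le5/n .
\end{equation}

\medskip\noindent\emph{Step 2: the truncated posterior is subgaussian.}
Let $\pi_i$ be the probability measure $\phi_iL_i\,du/\Lambda_i$. We claim that at a regular time $i<k$,
\begin{equation}\label{eq:subg}
\E_{\pi_i}e^{\ip uf}\le e^{\sigma^2\|f\|^2/2}\quad\text{for all }f\in\R^n .
\end{equation}
Let $V$ be the span of $f,x_1,\dots,x_i,z_1,\dots,z_i$, and let $b\le2k-1$ be its dimension. Let $y$ be the projection of $u$ onto $V$. Under $du$, its density on the unit ball of $V$ is proportional to $(1-\|y\|^2)^{(n-b-2)/2}$. Both $\phi_i$ and \eqref{eq:lik} depend on $u$ only through $y$. So under $\pi_i$, the density of $y$ is proportional to $e^{-\Psi}$ on the convex set $\{y\in V:\|y\|<1,\ \|P_iy\|^2\le\delta\}$, where
\[
\Psi(y)=-\tfrac{n-b-2}2\log(1-\|y\|^2)-n\lambda\,y^\top T_iy-\tfrac{n\lambda}2y^\top D_iy+\tfrac{n\lambda^2}4\big(2\|P_iy\|^2-\|P_iy\|^4\big).
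\]
Take second derivatives in a direction $w\in V$. The first term contributes at least $(n-b-2)\|w\|^2\ge n(1-\delta)\|w\|^2$. The last term contributes
\[
n\lambda^2\big(\|P_iw\|^2-\|P_iy\|^2\|P_iw\|^2-2\ip{P_iy}{P_iw}^2\big)\ge n\lambda^2(1-3\delta)\|P_iw\|^2 .
\]
By \eqref{eq:iso}, we have $(1-3\delta)\|P_iw\|^2\ge\|T_iw\|^2-4\delta\|w\|^2$ and $|w^\top D_iw|\le\delta\|w\|^2$. We can now complete a square:
\begin{align*}
\tfrac1n\,w^\top\nabla^2\Psi\,w
&\ge\|w\|^2-2\lambda\,w^\top T_iw+\lambda^2\|T_iw\|^2-6\lambda^2\delta\|w\|^2\\
&=\|(I-\lambda T_i)w\|^2-6\lambda^2\delta\|w\|^2\ \ge\ \frac{\|w\|^2}{2\kappa^2}.
\end{align*}
The last step uses \eqref{eq:res} and $12\lambda^2\kappa^2\delta=108K^{-3}\le1$. The density is even, so its mean is zero, and (F4) gives \eqref{eq:subg}.

It follows that, for $\|f\|\le1$ and every orthogonal projector $P$,
\begin{equation}\label{eq:mom}
\E_{\pi_i}\ip uf^2\le\sigma^2,\qquad\E_{\pi_i}e^{\|Pu\|^2/(4\sigma^2)}\le2^{\operatorname{rank}(P)/2}.
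\end{equation}
For the second bound, use $f=Pg/(\sqrt2\sigma)$ in \eqref{eq:subg} and average over a standard Gaussian vector $g$.

\medskip\noindent\emph{Step 3: one probe changes $\Lambda$ very little.}
Let $1\le i\le k$. Condition on $\mathcal F_{i-1}$, and suppose that time $i-1$ is regular. Then $x_i$, $P_i$ and $\phi_i$ are fixed. Write $\pi=\pi_{i-1}$ and
\[
Y=\Lambda_i/\Lambda_{i-1}=\E_\pi[\phi_i\ell_i].
\]
By \eqref{eq:mom}, $k\le n/K^{12}$ and $\delta/(4\sigma^2)\ge n/(72K^7)$,
\begin{equation}\label{eq:first}
1-\E_0Y=\pi(\|P_iu\|^2>\delta)\le2^{k/2}e^{-\delta/(4\sigma^2)}\le e^{-n/(100K^7)}\le1/n .
\end{equation}

For the second moment, let $u,u'$ be independent samples from $\pi$. Put
\[
a=\ip u{x_i},\quad a'=\ip{u'}{x_i},\quad J=P_i^\perp+\tfrac12x_ix_i^\top,\quad\rho=u^\top Ju',\quad\zeta=n\lambda^2aa'\rho .
\]
Note that $\|J\|\le1$. A Gaussian integral gives $\E_0[\ell_i(u)\ell_i(u')]=e^\zeta$. With $\phi=\phi_i(u)$ and $\phi'=\phi_i(u')$, we get
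\[
\E_0Y^2=\E[\phi\phi'e^\zeta]\le1+\E[\phi\phi'\zeta]+\tfrac12\E[\phi\phi'\zeta^2e^{|\zeta|}].
\]
The vector $\bar u=\E_\pi[\phi\,a\,u]$ has norm at most $\sigma^2$, by \eqref{eq:mom} and Cauchy--Schwarz. Therefore
\[
\E[\phi\phi'\zeta]=n\lambda^2\,\bar u^\top J\bar u\le n\lambda^2\sigma^4\le324K^4/n .
\]
If $\phi'=1$, then $|a'|\le\sqrt\delta$, and so
\[
|\zeta|\le\tfrac12n\lambda^2\sqrt\delta\,(a^2+\rho^2)=\frac{9(a^2+\rho^2)}{\sqrt K\,\sigma^2}\le\frac{a^2+\rho^2}{16\sigma^2}.
\]
Apply $xe^{x/16}\le6e^{x/8}$ with $x=a^2/\sigma^2$ and with $x=\rho^2/\sigma^2$. This gives
\[
\E[\phi\phi'\zeta^2e^{|\zeta|}]\le36n^2\lambda^4\sigma^4\,\E\big[a'^2e^{(a^2+\rho^2)/(8\sigma^2)}\big]\le36\sqrt2\,n^2\lambda^4\sigma^6\le CK^6/n .
\]
In the middle step we fixed $u'$ and integrated over $u$ by Cauchy--Schwarz and \eqref{eq:mom}, and then used $\E a'^2\le\sigma^2$. Hence $\E_0Y^2\le1+CK^6/n$.

For $x\ge0$ we have $2x-3x^2+x^4=x(x-1)^2(x+2)\ge0$. So $\sqrt Y\ge(3Y-Y^2)/2$. Together with \eqref{eq:first}, this shows that whenever time $i-1$ is regular,
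\begin{equation}\label{eq:hell}
\E_0\big[\sqrt{\Lambda_i}\mid\mathcal F_{i-1}\big]\ge(1-CK^6/n)\sqrt{\Lambda_{i-1}} .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Iterating \eqref{eq:hell} for the stopped sequence gives
\[
\E_0\sqrt{\Lambda_\tau}\ge(1-CK^6/n)^k\ge1-CK^{-6}.
\]
Since $\E_0\Lambda_\tau\le1$, the event $\{\tau<k\}$ contributes at most $\Prob_0(\tau<k)^{1/2}$ to the left side. Using $\Lambda_k\ge2\sqrt{\Lambda_k}-1$, we obtain
\[
\E_0\Lambda_k\ge1-2CK^{-6}-2\Prob_0(\tau<k)^{1/2}.
\]
Average over $v$, and use \eqref{eq:change}, \eqref{eq:tau}, Jensen's inequality and $n\ge K^{12}$. We find $\Prob(\|P_ku\|^2>\delta)\le CK^{-6}$. Therefore $\E\|P_ku\|^2\le\delta+CK^{-6}\le2K^{-5}$.
\end{proof}

\subsection{The error of the output and the best error}

We return to the tensor \eqref{eq:example} with $r$ spikes. The next lemma says that an algorithm with few products removes at most about $4$ from the squared error per unit of output rank.

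\begin{lemma}\label{lem:alg}
Let $R\ge r$ be an integer. Suppose that an algorithm makes at most $m$ products with the tensor \eqref{eq:example} and returns $\hA$ with $\rtt(\hA)\le R$. If \eqref{eq:par} holds with $k=mt+R$, then with probability at least $1-3K^{-1/2}$,
\[
\|\cA-\hA\|_F^2\ge\|\cA\|_F^2-\Big((2+2\delta)\sqrt R+2\lambda K^{-9/4}\sqrt r\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi_1$ project onto the column space of $\hA\unf1$, and let $\Pi_3$ project onto the row space of $\hA\unf2$. Both have rank at most $R$. Let $\Pi$ be the orthogonal projector on tensors that acts on slices by $X_j\mapsto\Pi_1X_j\Pi_3$. Then $\Pi\hA=\hA$, so
\[
\|\cA-\hA\|_F^2\ge\|\cA\|_F^2-\|\Pi\cA\|_F^2 .
\]
Simulate the algorithm by $mt$ probes. Use $R$ more probes to ensure that $\Pi_1P_k^\perp=0$.

\emph{The noise.} Given all spikes and the seed, the probes are adaptive probes of $\cG$. So \eqref{eq:row} holds for the responses of $\cG$ with probability at least $1-1/n$. By \eqref{eq:dec},
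\begin{align*}
\|\Pi\cG\|_F&\le\Big(\sum_j\|\Pi_1T_{kj}\|_F^2\Big)^{1/2}+\Big(\sum_j\|T_{kj}^\top\Pi_3\|_F^2\Big)^{1/2}+\Big(\sum_j\|\Pi_1D_{kj}\|_F^2\Big)^{1/2}\\
&\le(2\sqrt{1+\delta}+\delta)\sqrt R\le(2+2\delta)\sqrt R .
\end{align*}

\emph{The signal.} Given the seed and all spikes except the $l$-th, Proposition~\ref{prop:hidden} applies to that spike. Hence $\E\|P_ku_l\|^2\le2K^{-5}$ for each $l$. By Markov's inequality, $\sum_l\|P_ku_l\|^2\le rK^{-9/2}$ with probability at least $1-2K^{-1/2}$.

The matrix $U=[u_1,\dots,u_r]$ is a Gaussian matrix with normalized columns. Its norm is at most the condition number of that Gaussian matrix. By (F2), $\|U\|\le2$ with probability at least $1-2e^{-cn}$. Since $S_j=\lambda U\operatorname{diag}(v_1(j),\dots,v_r(j))U^\top$,
\[
\|\Pi\cS\|_F^2\le\sum_j\|P_kS_j\|_F^2\le\lambda^2\|U\|^2\sum_l\|P_ku_l\|^2\le4\lambda^2rK^{-9/2}.
\]
The triangle inequality completes the proof.
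\end{proof}

The best train removes more than this, even when $\lambda$ is only slightly above one. Such a small $\lambda$ keeps $\lambda^d$ bounded in \eqref{eq:par}, which limits the loss in Theorem~\ref{thm:main}(i) to logarithms.

\begin{lemma}\label{lem:opt}
Let $d=\lceil\log n\rceil$, $\lambda=1+1/d$ and $\gamma=\lambda+\lambda^{-1}-2=1/(d(d+1))$. As $n\to\infty$, uniformly in $t$ and in $r\le n/d^{12}$, the tensor \eqref{eq:example} satisfies
\[
e_r(\cA)^2\le\|\cA\|_F^2-r(2+\gamma/2)^2
\]
with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The matrix $H_l=\sum_jv_l(j)G_j$ is a GOE matrix independent of $u_l$. Let $\mu_l$ be the largest eigenvalue of $H_l+\lambda u_lu_l^\top$. Its location near $\lambda+\lambda^{-1}$ is classical (see \cite{SAR}), and we give a short proof of the bound needed here.

Rotate $u_l$ to the first coordinate vector and apply (F3). Use the test vector $w=(1,\lambda^{-1},\dots,\lambda^{1-n})$. Then $\|w\|^2\le s$, where $s=(1-\lambda^{-2})^{-1}\le2d$. Since $\E\chi_b\ge\sqrt{b-1}$, the $i$-th off-diagonal entry has mean at least $1-2i/n$. This number is negative for $i\ge n$, so
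\[
\|w\|^2\,\E\mu_l\ge\lambda+2\sum_{i\ge1}\lambda^{1-2i}\Big(1-\frac{2i}n\Big)=s\Big(\lambda+\frac1\lambda-\frac{4s}{\lambda n}\Big).
\]
Thus $\E\mu_l\ge2+\gamma-8d/n$ for large $n$. Call $l$ \emph{good} if $\mu_l\ge2+3\gamma/4$ and $\lambda_{\max}(H_l)\le2+\gamma/4$. By (F1) and (F2), all $l$ are good with probability at least $1-2re^{-cn\gamma^2}=1-o(1)$.

If $l$ is good, then $\mu_l$ is simple by interlacing, and we let $y_l$ be a unit eigenvector for it. Otherwise we put $y_l=0$. Let $f$ be a unit eigenvector of $H_l$. The equation $(\mu_lI-H_l)y_l=\lambda\ip{u_l}{y_l}u_l$ gives
\[
|\ip{y_l}f|\le(4/\gamma)\,|\ip{u_l}f| .
\]
Now condition on $\cG$ and $v_1,\dots,v_r$. Then $y_ly_l^\top$ is a function of $u_l$ alone. Applying the reflection $I-2ff^\top$ to $u_l$ preserves goodness and conjugates $y_ly_l^\top$ by the same reflection. So $\E[y_ly_l^\top]$ is diagonal in an eigenbasis of $H_l$, and its norm is at most $16/(\gamma^2n)$. By independence of the $u_l$, the sum
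\[
\Delta=\sum_{l\ne l'}\big(\ip{y_l}{y_{l'}}^2+\ip{y_l}{u_{l'}}^2\big)
\]
has mean at most $17r^2/(\gamma^2n)=O(rd^{-8})$. Hence $\Delta\le rd^{-3}=o(\gamma r)$ with probability $1-o(1)$.

The tensor $\cX=\sum_ly_l\otimes v_l\otimes y_l$ has TT ranks at most $r$. When all $l$ are good, $\|\cX\|_F^2\le r+\Delta$ and
\[
\ip\cA\cX=\sum_l\mu_l+\lambda\sum_{l\ne l'}\ip{v_l}{v_{l'}}\ip{y_l}{u_{l'}}^2\ge r(2+3\gamma/4)-2\Delta .
\]
The best multiple of $\cX$ has squared error $\|\cA\|_F^2-\ip\cA\cX^2/\|\cX\|_F^2$. The subtracted term is at least $r(2+3\gamma/4-o(\gamma))^2$, which proves the lemma.
\end{proof}

\subsection{Proof of the main bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bounds, consider an algorithm with at most $m$ products that achieves \eqref{eq:goal} with probability at least $2/3$ on every third-order tensor. We replace any output of too large a rank by zero.

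First, $m\ge r$. To see this, take a standard Gaussian $r\times1\times r$ tensor. Here $e_r=0$, so the algorithm must recover an $r\times r$ matrix exactly. After fewer than $r$ products, the left and right query spaces both have nonzero orthogonal complements. As in Lemma~\ref{lem:fresh}, the block between these complements is still Gaussian given the answers. Exact recovery then has probability zero.

Put $x=r/\epsilon\ge2$. For bounded $x$, both lower bounds follow from $m\ge1$ by adjusting the constants. So let $x$ be large. In both parts we use that, with probability $1-o(1)$ as $n\to\infty$,
\begin{equation}\label{eq:tail}
e_r(\cA)^2\le\|\cG\|_F^2\le2nt .
\end{equation}
This holds because $\frac n2\|\cG\|_F^2$ is chi-squared with $tn(n+1)/2$ degrees of freedom.

\medskip\noindent(i) Take $d,\lambda,\gamma$ as in Lemma~\ref{lem:opt}, and $t=K=\lceil64e^6\rceil d$. For large $n$, the first two conditions in \eqref{eq:par} hold. Choose $n=\lfloor c_1x/\log^3x\rfloor$, where the absolute constant $c_1>0$ is so small that $2nt/\gamma\le x$. This says that $2nt\epsilon\le r\gamma$.

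Suppose that $m\le cx/\log^{16}x$. If $c$ is small enough, then
\[
k=mt+r\le2mt\le n/K^{12}.
\]
In particular $r\le n/d^{12}$. So Lemmas~\ref{lem:alg} and \ref{lem:opt} both apply, with $R=r$. For large $n$ we have $2\delta+2\lambda K^{-9/4}\le\gamma/4$. With probability $1-o(1)$, therefore,
\[
\|\cA-\hA\|_F^2-e_r(\cA)^2\ge r(2+\gamma/2)^2-r(2+\gamma/4)^2>r\gamma\ge2nt\epsilon\ge\epsilon\,e_r(\cA)^2 .
\]
This contradicts the success probability $2/3$.

\medskip\noindent(ii) Take $R=\lfloor\beta r\rfloor$, $\lambda=3\sqrt\beta$ and
\begin{equation}\label{eq:fixed}
d=\lceil\sqrt{\log n}\,\rceil,\qquad t=\lceil4\lambda^4d\,n^{6/d}\rceil,\qquad K=\max\{t,d\lambda^d\}.
\end{equation}
Then $K\to\infty$ and $K\le\exp(b_\lambda\sqrt{\log n})$, where $b_\lambda$ depends only on $\lambda$. Choose $n=\lfloor x\exp(-b_\lambda\sqrt{\log x})\rfloor$, so that $nt\epsilon\le r$.

Suppose that $m\le x\exp(-C_\beta\sqrt{\log x})$. If $C_\beta$ is large enough, then $k=mt+R\le m(t+\beta)\le n/K^{12}$. By Lemma~\ref{lem:alg}, $\|\cA-\hA\|_F^2\ge\|\cA\|_F^2-5\beta r$ with probability $1-o(1)$.

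On the other hand, $\|\cS\|_F^2\ge\lambda^2(r-\sum_{l\ne l'}\ip{u_l}{u_{l'}}^2)$, and the last sum has mean at most $r^2/n=o(r)$. Given $\cS$, the variable $\ip\cG\cS$ is centered Gaussian with variance $2\|\cS\|_F^2/n$. So with probability $1-o(1)$,
\[
\|\cA\|_F^2-e_r(\cA)^2\ge\|\cA\|_F^2-\|\cG\|_F^2=\|\cS\|_F^2+2\ip\cG\cS\ge8\beta r .
\]
With \eqref{eq:tail}, we get $\|\cA-\hA\|_F^2-e_r(\cA)^2\ge3\beta r>2nt\epsilon\ge\epsilon\,e_r(\cA)^2$. This is again a contradiction.
\end{proof}

Table~\ref{tab:cmp} compares the result with the matrix case. In particular, consider any variant of TT-rBKI that makes $O(q(r+p))$ products, with any method of forming cores of rank $r$. To guarantee the factor $1+\epsilon$ at some order $N\ge3$, it needs
\[
q(r+p)\ge\frac{c\,r}{\epsilon\log^{16}(r/\epsilon)} .
\]
Up to logarithms, products spent on depth are worth no more in the worst case than products spent on oversampling.

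\begin{table}[htbp]
\centering
\caption{Products needed for the factor $1+\epsilon$ in the Frobenius norm.}\label{tab:cmp}
\begin{tabular}{lll}
\hline
Problem & Upper bound & Lower bound\\
\hline
Matrices, rank $r$ & $\tilde O(r/\epsilon^{1/3})$ \cite{BCW} & $\Omega(\epsilon^{-1/3})$ at $r=1$ \cite{BCW}; see also \cite{Zhang}\\
$N\ge3$, output ranks $r$ & $9r/\epsilon$ & $cr/(\epsilon\log^{16}(r/\epsilon))$\\
$N\ge3$, ranks $\beta r$, fixed $\beta$ & $9r/\epsilon$ & $(r/\epsilon)^{1-o(1)}$\\
\hline
\end{tabular}
\end{table}

Some restriction on the output ranks is necessary. If only the first TT rank were bounded, the matrix algorithm of \cite{BCW} applied to $\cA\unf1$ would give the error in \eqref{eq:goal} with $\tilde O(r/\epsilon^{1/3})$ products.

\section{Consequences for Noisy Data}\label{sec:noise}

The main application in \cite{Yu} is the removal of white Gaussian noise. For this task, Proposition~\ref{prop:hidden} rules out even coarse approximations. The same holds in the tensor spectral norm
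\[
\|\cX\|_{\rm sp}=\max_{\|a\|=\|b\|=\|c\|=1}\ip\cX{a\otimes b\otimes c},
\]
which is the analogue of the matrix norm treated in \cite{MM}.

\begin{theorem}[Rank-one signal in white noise]\label{thm:noise}
For each fixed $\lambda\ge1$ there are a constant $C_\lambda$ and sizes $t=t(n)\le\exp(C_\lambda\sqrt{\log n})$ with the following property. Let
\[
\cA=\cS+\cW\in\R^{n\times t\times n},\qquad\cS=\lambda\,u\otimes v\otimes u,
\]
where $u,v$ are uniform unit vectors and $\cW$ has $\mathrm N(0,2/n)$ entries, all independent. Suppose that an algorithm returns $\hA$, and that both its number of products and the rank of $\hA\unf1$ are at most $n\exp(-C_\lambda\sqrt{\log n})$. Then, with probability $1-o(1)$ as $n\to\infty$,
\begin{equation}\label{eq:bad}
\|\hA-\cS\|_F\ge(1-o(1))\|\cS\|_F,\qquad\|\cA-\hA\|_{\rm sp}\ge\lambda-3 .
\end{equation}
With probability $1-o(1)$ we also have, for every best rank-one Frobenius approximation $\cB$ of $\cA$,
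\begin{equation}\label{eq:good}
\|\cB-\cS\|_F\le\frac{12}\lambda\|\cS\|_F,\qquad\|\cA-\cS\|_{\rm sp}\le3 .
\end{equation}
\end{theorem}

\begin{proof}
Take $d,t,K$ from \eqref{eq:fixed}. We first bound the noise. For $\alpha_1,\alpha_2,\alpha_3\in[-1,1]$ we have $1-\alpha_1\alpha_2\alpha_3\le\sum_i(1-\alpha_i)$. So the increments of $\sqrt{n/2}\,\ip\cW{a\otimes b\otimes c}$ have no larger variance than those of $\ip{g_1}a+\ip{g_2}b+\ip{g_3}c$, where the $g_i$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality \cite{Ver} orders the expected suprema in the same way, so
\[
\E\|\cW\|_{\rm sp}\le\sqrt{2/n}\,(2\sqrt n+\sqrt t)=2\sqrt2+o(1).
\]
By (F1), $\|\cW\|_{\rm sp}\le2.9$ with probability $1-o(1)$.

The tensor $\cB-\cS$ has rank at most two in its first two modes, so it is a sum of four mutually orthogonal rank-one tensors. From $\|\cA-\cB\|_F\le\|\cA-\cS\|_F$ we get
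\[
\|\cB-\cS\|_F^2\le2\ip\cW{\cB-\cS}\le4\|\cW\|_{\rm sp}\|\cB-\cS\|_F .
\]
Since $\|\cS\|_F=\lambda$, this proves \eqref{eq:good}.

The symmetric parts of the slices of $\cW$ are independent GOE matrices. They are independent of the antisymmetric parts, on which we condition. Each product can then be simulated by $t$ probes in the setting of Proposition~\ref{prop:hidden}. Add probes that span the column space of $\hA\unf1$. If $C_\lambda$ is large enough, the total number $k$ of probes satisfies \eqref{eq:par}. Hence $\|P_ku\|\le1/K$ with probability $1-o(1)$.

Put $w=P_k^\perp u/\|P_k^\perp u\|$. The unit rank-one tensor $w\otimes v\otimes u$ is orthogonal to $\hA$, and its inner product with $\cS$ is $\lambda\|P_k^\perp u\|$. Thus
\[
\|\cS-\hA\|_F\ge\|\cS-\hA\|_{\rm sp}\ge\lambda-o(1).
\]
Together with $\|\cW\|_{\rm sp}\le2.9$, this proves \eqref{eq:bad}.
\end{proof}

For large $\lambda$, the best rank-one train recovers the signal accurately, and $n$ products reveal the whole tensor. An algorithm within the limits of Theorem~\ref{thm:noise} does asymptotically no better than returning zero. Its spectral error is at least $(\lambda-3)/3$ times the best rank-one error, and $\lambda$ is an arbitrary constant. For $t=1$, in contrast, block Krylov iteration reaches the spectral error factor $2$ with $O(\log n)$ products \cite{MM}. It then recovers $\cS$ with relative error $O(1/\lambda)$.

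\section{Conclusion}\label{sec:con}

We determined, up to a factor polylogarithmic in $r/\epsilon$, how many adaptive products with the TT unfoldings are needed for near-best TT approximation. From order three on, the answer is $r/\epsilon$, which a plain Gaussian sketch attains when computation is free. No refinement of TT-rBKI that keeps its access to the data can approach the best TT approximation at the matrix Krylov rate in the worst case.

We did not optimize the power $16$ of the logarithm. Our examples also depend on the restriction to TT unfoldings, since $t$ products with the middle-mode unfolding reveal them completely. The optimal exponent when such products are also allowed is not settled here.

\end{document}
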